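# Counting Betweenness Vectors: Pseudodimension and the Number of Tied Shortest Paths

Claude

*Autonomous unpublished manuscript*

*γεωδαισία (geodaisia): Greek for the division of land*

**Abstract.** The ABRA algorithm of Riondato and Upfal gives each node a vector that lists, for each sampled pair of nodes, the fraction of the pair's shortest paths going through that node. We ask how many different vectors can occur. If the pairs have $N$ shortest paths in total, the worst-case answer is $\Theta(N^2)$ for undirected graphs and $\Theta(N^3)$ for directed graphs, whatever the size of the graph. We deduce that, with at most $k$ shortest paths per pair, the largest possible pseudodimension of betweenness centrality is $2\log_2k+\log_2\log_2k+O(1)$ for undirected graphs and $3\log_2k+\Theta(\log\log k)$ for directed graphs. This refutes a conjecture of Riondato and Upfal and determines the correct threshold up to a constant factor. For directed graphs with unique shortest paths, a case they left open, the value is exactly 4. For algorithms that sample one path per pair, the dimension is only $\Theta(\log\log k)$, and we obtain a sample size that depends on ties instead of path lengths.

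## 1 Introduction

Betweenness centrality (BC) scores a node by the share of shortest paths (SPs) that pass through it [12]. The standard exact algorithm runs one search from every node [7], so on large networks the scores are usually estimated from a sample.

ABRA [17] samples pairs of nodes. It associates to each node $w$ a vector with one entry per sampled pair, namely the fraction of that pair's SPs to which $w$ is internal. Its stopping condition depends only on the *set* $\mathcal V_{\mathcal S}$ of these vectors, so nodes with equal vectors are paid for once. This suggests a question that, to our knowledge, has not been studied: *how large can $\mathcal V_{\mathcal S}$ be?*

The answer is controlled by the number of tied SPs. Riondato and Upfal expected ties to control a related quantity, the pseudodimension. They conjectured that $n$ pairs in an undirected graph cannot be shattered unless they have at least $\binom n{\lfloor n/2\rfloor}$ SPs in total [17, Conjecture 1], and they suggested a stopping rule based on this. Counting vectors leads to the true threshold, which is close to the square root of the conjectured one.

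**Contributions.** The *multiplicity* of a graph is the largest number of SPs from one node to another. All logarithms written $\log$ are in base 2.

- Pairs with $N$ SPs in total produce $O(N^2)$ vectors in undirected graphs and $O(N^3)$ in directed graphs, and both orders are attained (Thm. 2). This bounds in advance the sample size at which ABRA's stopping condition holds.
- In undirected graphs, the least total number of SPs that allows $n$ pairs to be shattered is $\Theta(\sqrt n\,2^{n/2})$ (Thm. 3). The conjecture already fails for $n=8$. The maximum pseudodimension at multiplicity $k$ is $2\log k+\log\log k+O(1)$.
- In directed graphs the leading constant is 3. The coefficient of $\log\log k$ is between 1 and 2, and we do not determine it. At multiplicity one the maximum is exactly 4 (Thm. 4).
- If one SP is sampled per pair, the maximum VC-dimension is $\Theta(\log\log k)$. For undirected graphs we find it up to an additive constant (Thm. 5). In the sample size, the mean path length can be replaced by the mean *logarithm* of the number of SPs (Thm. 6).

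**Outline.** Sect. 2 reviews earlier work and Sect. 3 fixes the notation. We count vectors in Sect. 4, determine the pseudodimension in Sect. 5, and treat path sampling in Sect. 6. Sect. 7 concludes. The Appendices contain the deferred proofs.

## 2 Related Work

Riondato and Kornaropoulos [16] sample single SPs and bound the VC-dimension by the logarithm of the vertex diameter. KADABRA [4] makes this sampling adaptive. Bavarian [10] proves bounds in terms of the vertex diameter for several estimators, including that of ABRA. SILVAN [15] replaces the diameter with the mean number $\rho$ of internal nodes of an SP, and takes the variance into account. These bounds grow with the length of the paths even when there are few ties.

Less is known in terms of ties. For undirected graphs with unique SPs the dimension is at most 3, and this constant fails for directed graphs [16]. Riondato and Upfal [17] extend the bound 3 to graphs with one exceptional pair joined by two SPs, and they shatter four pairs of which two have two SPs. They list the directed case as open. We know of no earlier bound for general multiplicity.

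The dual set system, in which unique SPs shatter sets of nodes, has VC-dimension at most 2 in undirected graphs [1] and at most 3 in directed graphs [13]. By Assouad's duality bound [2], the latter result already implies an upper bound of 15 in Thm. 4. Our contribution there is the exact value.

Our counting borrows two ideas from the study of distance preservers. Coppersmith and Elkin [9] use the fact that two undirected unique SPs meet in a single subpath. Bodwin [3] uses the fact that, of three directed paths through two nodes, two visit the nodes in the same order. These works count edges. The number of vectors is a different quantity, and is bounded independently of the number of nodes. Our extremal constructions use the asymmetric covering codes of Cooper, Ellis, and Kahng [8].

## 3 Preliminaries

### 3.1 Graphs and Betweenness Vectors

Graphs are finite and simple, with positive edge lengths. Let $\sigma_{uv}$ be the number of SPs from $u$ to $v\ne u$, and let $\sigma_{uv}(w)$ be the number of those to which $w$ is internal. Set
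$$f_w(u,v)=\sigma_{uv}(w)/\sigma_{uv},$$
with value 0 if $v$ is unreachable from $u$. The BC $\mathsf b(w)$ is the mean of $f_w$ over all ordered pairs of distinct nodes. A collection of estimates is an *$(\varepsilon,\delta)$-approximation* if, with probability at least $1-\delta$, all of them are within $\varepsilon$ of the true values.

For a list $\mathcal S$ of pairs $(u_1,v_1),\dots,(u_\ell,v_\ell)$, define
$$\mathbf v_w=(f_w(u_1,v_1),\dots,f_w(u_\ell,v_\ell)),\qquad \mathcal V_{\mathcal S}=\{\mathbf v_w:w\in V\},\qquad N(\mathcal S)=\sum_{i=1}^\ell\sigma_{u_iv_i}.$$
We write $\|\mathbf v\|_0$ for the number of nonzero entries of $\mathbf v$, and $[n]$ for $\{1,\dots,n\}$. Throughout,
$$c=\begin{cases}2&\text{for undirected graphs and for directed acyclic graphs,}\\3&\text{for general directed graphs.}\end{cases}$$

### 3.2 Pseudodimension and Covering Codes

The pairs $(u_i,v_i)$, $i\in[n]$, are *shattered* if there are thresholds $x_1,\dots,x_n$ such that every $T\subseteq[n]$ has a node $w_T$ with
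$$f_{w_T}(u_i,v_i)\ge x_i\iff i\in T.$$
The *pseudodimension* $\mathsf{PD}(G)$ is the largest number of pairs that can be shattered. For functions with values in $\{0,1\}$, this notion is the VC-dimension. A uniform sample of $O(\varepsilon^{-2}(\mathsf{PD}(G)+\ln(1/\delta)))$ pairs gives an $(\varepsilon,\delta)$-approximation [14].

The next statement is the radius-one case of [8, Thm. 9], after taking complements.

**Theorem 1** ([8]). *For every $m\ge1$ there are $A=O(2^m/m)$ sets $Y_1,\dots,Y_A\subseteq[m]$ such that every subset of $[m]$ has the form $Y_a$ or $Y_a\cup\{j\}$.*

One of the sets $Y_a$ is necessarily empty.

## 4 The Number of Vectors

**Theorem 2.** *For every graph and every list $\mathcal S$ of pairs,*
$$|\mathcal V_{\mathcal S}|-1\le\sum_{\mathbf v\in\mathcal V_{\mathcal S}}\|\mathbf v\|_0\le\tfrac12\,(6N(\mathcal S))^c.\tag{1}$$
*For every $q\ge2$, each of the three classes of graphs contains a graph of multiplicity one with a list $\mathcal S$ such that $N(\mathcal S)=cq$ and $|\mathcal V_{\mathcal S}|\ge q^c$.*

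We prove (1) here. The examples are built in Sect. 5.

### 4.1 From Ties to Unique Paths

**Definition 1.** A *strand* is a path that is the only SP from its first node to its last node. Single nodes are strands. Given a list of strands, the *trace* of a node is the set of entries of the list that contain it.

Subpaths of strands are strands. Hence:

> (U) If two strands both visit $x$ before $y$, they coincide from $x$ to $y$.

**Lemma 1.** *The nodes $w$ with $f_w(u,v)>0$ can be partitioned into at most $3\sigma_{uv}$ strands, on each of which $f_w(u,v)$ is constant.*

*Proof.* Assume $\sigma=\sigma_{uv}\ge1$, and let $D$ be the acyclic digraph formed by the SPs from $u$ to $v$. Its $u$–$v$ paths are exactly these SPs. Write $d^+$ and $d^-$ for degrees in $D$. The tree of prefixes of the SPs has $\sigma$ leaves, and each node $x\ne v$ of $D$ appears in it at least once, with $d^+(x)$ children. This and the symmetric argument for suffixes give
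$$\sum_{x\ne v}(d^+(x)-1)\le\sigma-1,\qquad\sum_{y\ne u}(d^-(y)-1)\le\sigma-1.$$

Delete $u$ and $v$, and keep an arc $xy$ only if $d^+(x)=d^-(y)=1$. What remains is a set of disjoint paths. The two ends of a kept arc lie on the same $u$–$v$ SPs, so $f_w(u,v)$ is constant on each path. Any SP between the ends of such a path lies in $D$, where the out-degrees force its course. So each path is a strand.

The first node of each strand is of one of three kinds. It may have in-degree at least two, which holds for at most $\sigma-1$ nodes. It may be entered from a node of out-degree at least two, and there are at most $2(\sigma-1)$ such arcs. Otherwise it is the only successor of $u$. The total is at most $3\sigma-2$. ∎

### 4.2 Counting Traces

**Lemma 2.** *Let $P$ be one of a list of $p$ strands. The nodes of $P$ have at most $2p$ different traces if $c=2$, and at most $4p^2$ if $c=3$.*

*Proof.* Let $c=2$. By (U), every other strand meets $P$ in an interval of $P$. In the undirected case we use here that a reversed strand is a strand. So the trace changes at most $2(p-1)$ times along $P$.

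Let $c=3$. For a strand $Q$ of the list, a *$Q$-block* is a maximal common subpath of $P$ and $Q$, possibly a single node. The $Q$-blocks partition the common nodes of $P$ and $Q$. We order them along $P$. By (U), the strand $Q$ visits them in the opposite order.

*Claim: if a strand $R$ meets two $Q$-blocks, then every $Q$-block strictly between them is a subpath of $R$.* Take nodes $x$ and $y$ of $R$ in the earlier and the later block. An intermediate block is a subpath of both $P[x,y]$ and $Q[y,x]$. By (U), $R$ contains the first of these if it visits $x$ before $y$, and the second otherwise. This proves the claim.

For $w\in P$, let $J$ be the intersection of all the blocks that contain $w$. The trace of $w$ is the set of strands that have $J$ as a subpath. There are two cases.

1. *$J$ is a $Q$-block for some $Q$.* By the claim, the $Q$-blocks that are subpaths of a given $R$ are consecutive. So, for fixed $Q$, the trace takes at most $2p$ values. This case gives at most $2p^2$ traces.

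2. *$J$ is not a block.* As an intersection of intervals, $J$ equals $B\cap B'$ for a $Q$-block $B$ and an $R$-block $B'$, neither of which contains the other. Then $B$ meets $R$ without being a subpath of it. By the claim, $B$ is the first or the last of the $Q$-blocks that meet $R$. The same holds for $B'$ with the roles exchanged. This case gives at most $4\binom p2\le2p^2$ traces. ∎

*Proof of (1).* Apply Lemma 1 to each pair, obtaining a list of $p\le3N(\mathcal S)$ strands. The trace of $w$ determines $\mathbf v_w$, and its size is $\|\mathbf v_w\|_0$. By Lemma 2, the sizes of the distinct traces add up to at most $2p^2$ if $c=2$, and at most $4p^3$ if $c=3$. Both are at most $\frac12(6N(\mathcal S))^c$. ∎

### 4.3 The Stopping Condition

Let $L=\ln(2/\delta)$. ABRA stops on a sample of size $\ell$ when $\Delta\le\varepsilon$, where
$$\Delta=\frac{\omega}{1-\alpha}+\frac{L}{2\ell\alpha(1-\alpha)}+\sqrt{\frac L{2\ell}},$$
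$$\alpha=\frac{L}{L+\sqrt{(2\ell\omega+L)L}},\qquad\omega=\inf_{s>0}\frac1s\ln\sum_{\mathbf v\in\mathcal V_{\mathcal S}}e^{s^2\|\mathbf v\|_2^2/(2\ell^2)}.$$

**Corollary 1.** *There is an absolute constant $C$ such that, on a graph of multiplicity at most $k$, the condition $\Delta\le\varepsilon$ holds for every sample of size $\ell\ge C\varepsilon^{-2}\ln(2k/(\varepsilon\delta))$.*

*Proof.* Since $\|\mathbf v\|_2^2\le\ell$, we have $\omega\le\sqrt{2\ln|\mathcal V_{\mathcal S}|/\ell}$, which is at most $\sqrt{6\ln(6k\ell)/\ell}$ by (1). Moreover $\alpha\le1/2$ and $\sqrt{(2\ell\omega+L)L}\le\ell\omega+L$. Hence $\Delta\le3\omega+2L/\ell+\sqrt{L/(2\ell)}$, and the claim follows. ∎

## 5 Pseudodimension

**Theorem 3.** *If a list $\mathcal S$ of $n$ pairs is shattered, then*
$$N(\mathcal S)\ge\tfrac16\,(n2^n)^{1/c}.\tag{2}$$
*Conversely, for every $n$, each of the three classes contains an unweighted graph of multiplicity $O((2^n/n)^{1/c})$ in which $n$ pairs are shattered.*

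For $c=2$, the shattered pairs of the second statement have $O(\sqrt n\,2^{n/2})$ SPs in total, which matches (2).

**Corollary 2.** *As $k\to\infty$, the maximum of $\mathsf{PD}(G)$ over graphs of multiplicity at most $k$ is*
$$2\log k+\log\log k+O(1)$$
*for undirected graphs and for acyclic graphs. For directed graphs it lies between $3\log k+\log\log k-O(1)$ and $3\log k+2\log\log k+O(1)$.*

*Proof.* Since $N(\mathcal S)\le nk$, (2) gives $2^n\le(6k)^cn^{c-1}$. Thus $n=O(\log k)$, and substituting this back gives the upper bounds. For the lower bounds, apply the second statement of Thm. 3 with $n=\lfloor c\log k+\log\log k-C\rfloor$ and $C$ a large constant. ∎

*Proof of (2).* The existence of $w_\emptyset$ shows that all thresholds are positive. The nodes $w_T$ have distinct vectors, and $\|\mathbf v_{w_T}\|_0\ge|T|$. Summing over $T$ and using (1), we get $n2^{n-1}\le\frac12(6N(\mathcal S))^c$. ∎

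### 5.1 Layouts

All the examples for Thms. 2 and 3 have a common form. We regard an undirected edge as two opposite arcs.

**Definition 2.** A *layout with $n$ colors* is a graph $H$ with rational lengths $\lambda$, connected if it is undirected, together with the following data for each color $i\in[n]$.

1. A potential $\phi_i:V(H)\to\mathbb Q$ with $\phi_i(y)-\phi_i(x)\le\lambda(xy)$ on every arc $xy$. The arcs with equality are *$i$-tight*, and they must form node-disjoint paths. A node on no $i$-tight arc counts as a one-node path.
2. A nonempty set $\mathcal L_i$ of maximal $i$-tight paths, called the *lines* of color $i$.

The *pattern* of a node is the set of colors that have a line through it. The layout is *complete* if every subset of $[n]$ is a pattern.

**Lemma 3.** *Let a layout have at most $k$ lines of each color. Then there are a graph $G$ of multiplicity at most $k$, in the same class as $H$ and containing its nodes, and pairs $(u_i,v_i)$ with $\sigma_{u_iv_i}=|\mathcal L_i|$, such that for all $w\in V(H)$*
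$$f_w(u_i,v_i)=\begin{cases}1/|\mathcal L_i|&\text{if $i$ is in the pattern of $w$,}\\0&\text{otherwise.}\end{cases}$$
*If multiplicity $4k+1$ is allowed, $G$ can be taken unweighted.*

The proof, in Appendix A, joins $u_i$ and $v_i$ to the two ends of each line of color $i$. If the layout is complete, the resulting pairs are shattered.

The $q\times q$ grid with unit lengths is a first example, either undirected or oriented rightward and upward. Its two coordinates are potentials whose tight paths are the rows and the columns. Giving each row and each column its own color yields $q^2$ patterns. This proves the second statement of Thm. 2 for $c=2$.

**A counterexample to the conjecture.** Take $q=16$. Label the rows with the subsets of $\{1,2,3,4\}$ and the columns with the subsets of $\{5,6,7,8\}$. Let the lines of color $i$ be the eight rows or columns whose label contains $i$. This layout is complete, so eight pairs are shattered with $64<70=\binom84$ SPs in total.

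### 5.2 An Optimal Undirected Layout

With $n$ colors, the grid needs on the order of $2^{n/2}$ lines per color. To gain a further factor $\sqrt n$, we label the rows with the sets of a covering code, and add a third family of lines that supplies the one missing element.

The difficulty is that a color is now carried by lines in two directions, and no new ties may arise between them. We prevent such ties with a perturbation that grows geometrically from row to row.

**Lemma 4.** *For all $m\ge1$ and $m'\ge0$ there is a complete layout with $m+m'$ colors and $O(2^m/m+2^{m'})$ lines per color. It can be taken undirected or acyclic.*

*Proof.* Take $Y_1,\dots,Y_A$ from Thm. 1. Let $B=2^{m'}$, and list the subsets of $\{m+1,\dots,m+m'\}$ as $Y'_1,\dots,Y'_B$.

*Nodes and potentials.* The nodes are the triples $(a,t,j)$ with $a\in[A]$, $t\in[A+B]$, and $0\le j\le m$. Such a node lies in *row* $a$ at *position* $X=t(m+1)+j$. Let $K\ge10$ be twice the largest position, and let $\eta_a=K^{a-A-2}$. For $i\in[m]$ define
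$$g_i(a,t,j)=\begin{cases}0&\text{if }i\in Y_a,\\K-2X+\mathbb 1[i=j]&\text{if }i\notin Y_a,\end{cases}\qquad\phi_i=3X+2a+\eta_a\,g_i.$$
Then $0\le g_i<K$ and $0\le\eta_ag_i<1/2$. All colors $i>m$ use the potential $\phi_*=3X-t$.

*Arcs.* There are three kinds.

- *Row arcs*, of length 3, lead from each node to the next position in its row.
- *Diagonal arcs*, of length 2, lead from $(a,t,m)$ to $(a-1,t+1,0)$ whenever both nodes exist.
- *Vertical arcs of index $j\in[m]$* lead from $(a,t,j)$ to $(a',t,j)$, where $a<a'$ are consecutive elements of $\{a:j\notin Y_a\}$. The length of such an arc is the increase of $\phi_j$ along it.

Every arc increases $(X,a)$ lexicographically, so the graph is acyclic. Its underlying undirected graph is connected. We claim that the potentials increase as follows.

| Arc | Length $\lambda$ | Increase of $\phi_i$, $i\le m$ | Increase of $\phi_*$ |
|---|---|---|---|
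| row $a$, same $t$ | 3 | $3$ if $i\in Y_a$, otherwise in $(0,3)$ | 3 |
| row $a$, from $t$ to $t+1$ | 3 | $3$ if $i\in Y_a$, otherwise in $(0,3)$ | 2 |
| diagonal | 2 | in $(0,2)$ | 2 |
| vertical of index $j$ | increase of $\phi_j$ | $\lambda$ if $i=j$, otherwise in $(0,\lambda)$ | 0 |

The last column is immediate. Along a row arc with $i\notin Y_a$, the function $g_i$ drops by 1, 2, or 3, which gives the first two lines. Along a diagonal arc, $3X+2a$ increases by 1 and the perturbation changes by less than $1/2$.

Along a vertical arc, $3X+2a$ increases by at least 2, so every $\phi_i$ increases. Let the arc have index $j$ and let $i\ne j$. The difference $g_j-g_i$ is at least 1 at the head of the arc and less than $K$ at its tail. So the increase of $\phi_j$ exceeds that of $\phi_i$ by more than $\eta_{a'}-K\eta_a\ge0$. This proves the table.

All increases are nonnegative. Hence reversed arcs also satisfy the potential inequality and are never tight, and what follows holds for the undirected graph too.

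*Lines.* For $i\le m$, the $i$-tight arcs form the rows $a$ with $i\in Y_a$ and, for each $t$, the vertical path on $\{(a,t,i):i\notin Y_a\}$. These paths are pairwise disjoint. We take all of them as lines, which gives at most $2A+B$ lines.

The arcs tight for $\phi_*$ form the disjoint paths on which $a+t$ is constant. For $b\in[B]$, the path with $a+t=A+b$ crosses every row. We make it a line of each color in $Y'_b$.

*Patterns.* The node $(a,A+b-a,0)$ has pattern $Y_a\cup Y'_b$. For $j\ge1$, the node $(a,A+b-a,j)$ has pattern $Y_a\cup\{j\}\cup Y'_b$. By Thm. 1, every subset of $[m+m']$ occurs. ∎

### 5.3 Directed Graphs

A path that runs against a topological order can visit every node of an acyclic graph and still be a strand. This is the source of the exponent 3.

**Lemma 5.** *Given an acyclic layout on nodes $x_1,\dots,x_R$ and an integer $q\ge1$, there is a directed layout on $[R]\times[q]$ with the same colors and numbers of lines, in which $(r,z)$ has the pattern of $x_r$. Moreover, there is a potential whose maximal tight paths have the node sets $[R]\times\{z\}$, $z\in[q]$.*

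*Proof.* Number the nodes in topological order, and let $\eta>0$ be a small rational. Create three kinds of arcs:

- $(r,z)\to(r,z+1)$, of length $\eta$;
- $(r,q)\to(r',1)$, of length $\lambda(x_rx_{r'})-(q-1)\eta>0$, for every old arc $x_rx_{r'}$;
- $(r+1,z)\to(r,z)$, of an integer length $\Lambda$ larger than every difference between two values of an old potential.

Set $\phi_i(r,z)=\phi_i(x_r)+\eta z$. Arcs of the first kind are $i$-tight, those of the second kind have the same slack as before, and those of the third kind have positive slack. So each old line becomes a line.

The function $-\Lambda r$ increases by $\Lambda$ on arcs of the third kind and does not increase on the others. It is the required potential. ∎

Apply Lemma 5 to the oriented $q\times q$ grid, and give each of the $q$ new paths its own color. This yields $q^3$ patterns from $3q$ lines. With Lemma 3, it completes the proof of Thm. 2.

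*Proof of the second statement of Thm. 3.* Let $\kappa=(2^n/n)^{1/c}$, $m'=\lfloor\log\kappa\rfloor$, and $m=n-(c-1)m'$. Then $m\ge n/c$ and
$$2^m\le2^n(2/\kappa)^{c-1}=2^{c-1}n\kappa.$$
So the layout of Lemma 4 has $O(\kappa)$ lines per color. If $c=2$, it has $n$ colors.

If $c=3$, apply Lemma 5 to it with $q=2^{m'}$. Label the $q$ new paths with the subsets of $m'$ new colors, and make each path a line of the colors in its label. The result is a complete layout with $n$ colors and $O(\kappa)$ lines per color. In both cases Lemma 3 gives the graph. ∎

### 5.4 Unique Shortest Paths

**Theorem 4.** *The maximum of $\mathsf{PD}(G)$ over directed graphs of multiplicity one is 4.*

In particular, $O(\varepsilon^{-2}(4+\ln(1/\delta)))$ pairs suffice on these graphs. This answers the question in [17, Sect. 4.3] on extending the unique-SP bound to directed networks.

*Proof.* Suppose that five pairs are shattered. The interiors of their SPs are strands $P_1,\dots,P_5$, and every subset of $[5]$ is a trace. Let $o$ be a node on all five strands. For $w\ne o$, split the trace of $w$ into $T^+(w)$ and $T^-(w)$, according to whether the strand visits $w$ after or before $o$.

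Any two sets $T^+(w)$ and $T^+(w')$ are nested or disjoint. Indeed, if some strand visits $o,w,w'$ in this order, then (U) gives $T^+(w')\subseteq T^+(w)$. So, among the sets $T^+(w)$ of size at least two, the inclusion-minimal ones are disjoint. Choose two elements from each of these. This gives a matching on $[5]$ that has an edge inside every $T^+(w)$ of size at least two. The sets $T^-(w)$ give a second such matching.

The union of two matchings is bipartite, so some three-element set $T\subseteq[5]$ contains no edge of either. But $T$ is the trace of a node $w\ne o$, and one of $T^+(w)$ and $T^-(w)$ has at least two elements. This is a contradiction.

That the value 3 can be exceeded is known [16, Sect. 4.1]. For completeness, here is an example. Name nodes by subsets of $[4]$, and take the union of the following paths, with unit lengths:
$$\begin{aligned}P_1&:\ 13,\ 14,\ 123,\ 12,\ 124,\ 1234,\ 134,\\P_2&:\ 23,\ 24,\ 123,\ 12,\ 124,\ 1234,\ 234,\\P_3&:\ 134,\ 34,\ 234,\ 1234,\ 123,\ 13,\ 23,\\P_4&:\ 134,\ 34,\ 234,\ 1234,\ 124,\ 14,\ 24.\end{aligned}$$
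Breadth-first searches from $13$, $23$, and $134$ show that all four paths are strands, and the trace of each node is its name. Extend each path by two new nodes at its start and one at its end. The pairs of endpoints are then shattered. A small generic perturbation of the lengths removes all ties in the graph. ∎

## 6 Sampling Single Paths

The estimator of [16] draws a uniform pair and then a uniform SP $\pi$ for that pair, taking $\pi$ empty if there is none. It averages the functions $h_w(\pi)=\mathbb 1[w\text{ is internal to }\pi]$. The estimator of ABRA is its conditional expectation given the pairs. Although this averaging cannot increase the variance, it increases the worst-case dimension exponentially.

Let $r(\pi)$ be the least number of strands into which the interior of $\pi$ can be split. For an SP from $u$ to $v$,
$$r(\pi)\le1+\log\sigma_{uv}.\tag{3}$$
To see this, split the interior greedily into $r'$ strands, each as long as possible. Every strand but the last, extended by the next node, can be replaced by another SP. These $r'-1$ subpaths share no edge, so $\sigma_{uv}\ge2^{r'-1}$.

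If $\{h_w\}$ shatters $d$ paths at multiplicity $k$, then (3) and Lemma 2 give $2^d\le1+4d^3(1+\log k)^3$. Thus $d=O(\log\log k)$ in all graphs. For undirected graphs we can be more precise. Write $\log^{(j)}$ for the $j$-fold logarithm.

**Theorem 5.** *The least multiplicity $k$ of an undirected graph in which $\{h_w\}$ shatters $d$ SPs satisfies $\log k=\Theta(2^d\log d/d)$ as $d\to\infty$. Hence the maximum VC-dimension at multiplicity at most $k$ is*
$$\log^{(2)}k+\log^{(3)}k-\log^{(4)}k+O(1).$$

For the sample size, only the mean $\bar r=\mathbb E[r(\pi)]$ matters. Recall that $\rho$ is the mean number of internal nodes of $\pi$. By (3),
$$\bar r\le\min\bigl\{\rho,\ 1+\mathbb E[\log\max\{1,\sigma_{uv}\}]\bigr\}.$$

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $G$ be directed or undirected, let $\varepsilon,\delta\in(0,1)$, and let $\beta\in[\varepsilon,1]$ be at least $\max_w\mathsf b(w)$. Then*
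$$\ell\ge\frac{C\beta}{\varepsilon^2}\ln\frac{3+\bar r}{\beta\delta}$$
*independent sampled paths give an $(\varepsilon,\delta)$-approximation. So do $\ell$ sampled pairs.*

The choice $\beta=1$ is always allowed. The parameter $\bar r$ takes the role that $\rho$ has in SILVAN [15], at the price of an unspecified constant. It stays bounded on graphs of bounded multiplicity, however long their paths are. The proofs of both theorems are in Appendix B.

## 7 Conclusions

The number of distinct betweenness vectors is at worst quadratic or cubic in the number of SPs of the sampled pairs, depending on whether directed cycles are allowed. For undirected graphs, this count and a matching construction give the pseudodimension at each multiplicity up to an additive constant.

Our lower bounds concern the dimension and do not bound the number of samples from below. Indeed, Thm. 6 depends on the multiplicity through $\log\log k$, while Cor. 2 shows that a bound through the pseudodimension must pay $\log k$ in the worst case.

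Two tasks remain. One is to find the coefficient of $\log\log k$ for directed graphs. The other is to obtain a constant in Thm. 6 small enough for practical use.

## Appendix A: From Layouts to Graphs

*Proof of Lemma 3.* For each color $i$ add two nodes $u_i$ and $v_i$, called terminals. For each line $L\in\mathcal L_i$, with first node $x$ and last node $y$, add an *entry* edge $u_ix$ of length $\Lambda+\phi_i(x)$ and an *exit* edge $yv_i$ of length $\Lambda-\phi_i(y)$. Here $\Lambda$ is a large integer.

No SP has a terminal as an internal node. In the directed case, terminals are sources or sinks. In the undirected case, two new edges together are longer than the diameter of $H$.

A path from $u_i$ through $H$ to $v_i$ has length at least $2\Lambda$, with equality exactly when all its arcs in $H$ are $i$-tight. The maximal tight paths are disjoint, so the SPs from $u_i$ to $v_i$ are exactly the paths $u_iLv_i$ with $L\in\mathcal L_i$. This gives the stated values of $\sigma_{u_iv_i}$ and $f_w$.

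*Removing the other ties.* Treat the lengths of all edges except the exits as free variables. Define the length of each exit by requiring that its path $u_iLv_i$ have length $2\Lambda$. Every path length is then an affine function of the variables. Under a small enough perturbation, a path that was not shortest stays so, and therefore the SPs from $u_i$ to $v_i$ are unchanged.

Consider two different paths with the same endpoints and no internal terminal, where the endpoints are not $u_i$ and $v_i$ for any $i$. We claim that their affine functions differ. Suppose they are equal. If one path uses an exit of color $i$, then $v_i$ is an endpoint, so $u_i$ lies on neither path. The variable of the corresponding entry then has coefficient $-1$ for a path that uses this exit, and 0 for a path that does not. So the two paths use the same exits. Subtracting these, we see that they use the same remaining edges, which is a contradiction.

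A small rational perturbation that avoids finitely many hyperplanes therefore leaves every other pair with at most one SP. The multiplicity is now at most $k$.

*Removing the weights.* Scale the lengths to integers and subdivide each edge into unit edges. This preserves the SPs between original nodes. Between any two nodes, at most one SP avoids the original nodes. Every other SP is determined by its first original node, its last original node, and an SP between these. There are at most $2\cdot2\cdot k$ such choices. ∎

## Appendix B: Sampling Single Paths

### B.1 VC-dimension

*Proof of Thm. 5.* We first bound $k$ from below. Let $\pi_1,\dots,\pi_d$ be shattered. Call an edge of $\pi_1$ a *change* if some $\pi_i$ contains exactly one of its ends. Of the $2^d$ nodes that witness the shattering, $2^{d-1}$ are internal to $\pi_1$. At most $2d$ of these are endpoints of some $\pi_i$, and the others lie on pairwise different sets of paths. So there are at least $2^{d-1}-2d-1$ changes. For large $d$, cut $\pi_1$ into
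$$W=\left\lfloor\frac{2^{d-1}-2d-1}{4d}\right\rfloor$$
edge-disjoint subpaths, called windows, each with at least $4d$ changes.

A *gap* of a window is a subpath with at least two edges such that some $\pi_i$ contains its two ends and none of its internal nodes. Fix $i$, and consider the edges of the window with exactly one end on $\pi_i$. Each is an end edge of a gap, except possibly one before the first node of $\pi_i$ in the window and one after the last. So at least $2d$ changes are end edges of gaps, and the window has at least $d$ different gaps.

Replace a gap by the part of $\pi_i$ between its ends, reversed if necessary. This gives another SP between the ends of the window. The nodes of the window that it omits are exactly the internal nodes of the gap, so different gaps give different SPs. The choices in different windows are independent. Hence $k\ge(d+1)^W$, and $\log k=\Omega(2^d\log d/d)$.

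For the construction, let $p_j\in\mathbb F_2^d$ be the indicator vector of $[j]$, with $p_0=0$. The linear map that sends the $j$-th unit vector to $p_j$ is a bijection. Applying it to the code of Thm. 1 gives a set $Y\subseteq\mathbb F_2^d$ of size $O(2^d/d)$ such that every vector equals $y+p_j$ for some $y\in Y$ and $0\le j\le d$.

For each $y\in Y$, build a gadget on nodes $z_{-1},z_0,\dots,z_{d+1}$, placed at consecutive integers on a line. Join consecutive nodes, and join each of $z_0,\dots,z_d$ to both $z_{-1}$ and $z_{d+1}$. The length of an edge is the distance between its ends on the line. Chain the gadgets along the line, identifying the last node of each with the first node of the next.

The SPs of this graph are its monotone paths. Those that cross one gadget correspond to the nonempty intervals of $\{0,\dots,d\}$. Every SP extends to an SP between the two extreme nodes, so the multiplicity is $\binom{d+2}2^{|Y|}$. Its logarithm is $O(2^d\log d/d)$.

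Let $\pi_i$ join the two extreme nodes and visit, in the gadget of $y$, those $z_j$ with $0\le j\le d$ and $(y+p_j)_i=1$. These indices form the nonempty interval $\{j\ge i\}$ or $\{j<i\}$, so $\pi_i$ is an SP. The node $z_j$ of this gadget realizes the vector $y+p_j$. Hence the $d$ paths are shattered.

Finally, taking logarithms in $\log k=\Theta(2^d\log d/d)$ gives $d=\log^{(2)}k+\log d-\log^{(2)}d+O(1)$, and the stated formula follows. ∎

Orienting the edges of the construction from left to right shows that the order $\log\log k$ is attained by directed graphs as well.

### B.2 Sample Size

We use three standard facts. Consider a finite family of functions with values in $[0,1]$ and variances at most $\beta$. Let $Z$ be the largest absolute deviation of a sample mean from its expectation on $\ell$ independent samples, and let $\mu=\mathbb E[Z]$. Let $\mathcal A$ consist of the zero vector and the vectors of values on the sample, with the norm $\|a\|_2/\sqrt\ell$. Let $M(\eta)$ be the largest size of a subset of $\mathcal A$ with pairwise distances above $\eta$, and let $s$ be the largest norm in $\mathcal A$. Below, $\xi_i$ are independent uniform signs and $C_1,C_2,\dots$ are absolute constants.

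- *Symmetrization* [5]: $\mu\le2\,\mathbb E[\mathsf R]$, where $\mathsf R=\mathbb E_\xi\max_{a\in\mathcal A}\bigl|\frac1\ell\sum_i\xi_ia_i\bigr|$.
- *Dudley's entropy bound* [5]: $\mathsf R\le C_1\ell^{-1/2}\int_0^s\sqrt{\ln(2M(\eta))}\,d\eta$.
- *Bousquet's inequality* [6]: with probability at least $1-\delta$,
$$Z\le\mu+\sqrt{\frac{2(\beta+2\mu)\ln(1/\delta)}{\ell}}+\frac{\ln(1/\delta)}{3\ell}.$$

*Proof of Thm. 6.* We apply these facts to $\{h_w\}$, whose variances are at most $\max_w\mathsf b(w)\le\beta$. Fix the sample $\pi_1,\dots,\pi_\ell$. Let $\hat R=3+\frac1\ell\sum_ir(\pi_i)$, and let $\hat\beta=s^2$ be the largest estimate.

We bound $M=M(\eta)$ for $0<\eta\le1$ by Dudley's subsampling argument [11]. Assume $M\ge2$, take a separated set of that size, and draw $q=\lceil2\eta^{-2}\ln M\rceil$ coordinates independently and uniformly. Two given vectors of the set agree on all of them with probability at most $M^{-2}$. So all $M$ vectors remain distinct with probability above $1/2$. By Markov's inequality, with probability at least $1/2$ the interiors of the selected paths split into at most $2q\hat R$ strands.

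Both events hold for some choice, and Lemma 2 then gives $M\le1+4(2q\hat R)^3$. Since $(\ln M)^3=O(\sqrt M)$, it follows that $\ln(2M)\le C_2\ln(\hat R/\eta^2)$. By the entropy bound and the Cauchy–Schwarz inequality,
$$\mathsf R\le C_3\sqrt{\hat\beta\ln(\hat R/\hat\beta)/\ell},$$
where the right side is read as 0 if $\hat\beta=0$.

The function $(y,R)\mapsto y\ln(R/y)$ is jointly concave, and it is increasing in $y\in[0,1]$ when $R\ge3$. We have $\mathbb E[\hat R]=3+\bar r$ and $\mathbb E[\hat\beta]\le\min\{1,\beta+\mu\}$, and this minimum is at least $\beta$. Symmetrization and Jensen's inequality give
$$\mu^2\le\frac{C_4(\beta+\mu)}{\ell}\ln\frac{3+\bar r}{\beta}\le\frac{C_4}{C}\,(\varepsilon^2+\varepsilon\mu),$$
where the last step uses the bound on $\ell$ and $\varepsilon\le\beta$. For $C$ large enough, this forces $\mu\le\varepsilon/2$. Then $\beta+2\mu\le2\beta$, and the last two terms in Bousquet's inequality add up to at most $\varepsilon/2$. This proves the claim for paths.

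The estimates from pairs are the conditional expectations, given the pairs, of the estimates from paths. By Jensen's inequality, their expected largest deviation is at most $\mu$. The functions $f_w$ also have variance at most $\beta$, so Bousquet's inequality gives the same conclusion. ∎
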